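\documentclass[letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,geometry,natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Cn}{\widehat{C}_n}
\newcommand{\Vn}{\widehat{V}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}

\title{A Short Proof that Weighted Quantile Intervals\\ are Asymptotically Most Accurate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Weighted Quantile interval of Jang and Cand\`es is a confidence interval for a kernel-localized quantile. Their main result is that it has exact asymptotic coverage and is asymptotically uniformly most accurate unbiased. Their argument combines a Bahadur representation, a semiparametric efficiency bound and a general theorem on locally asymptotically normal models. We give a short proof that needs none of these. Whether the interval contains a given value is decided by a sum of bounded variables. Tilting the data distribution by that sum produces an exact exponential family, and optimality follows by comparing an exponential with its chord. The proof also applies to every continuous local distribution, with or without a density. Finally, we show that the original coverage statement needs one exception, and we compute the limiting coverage in that case.
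\end{abstract}

\section{Introduction}

\subsection{Motivation}
Take 100 observations from a continuous distribution, and report the 41st and 60th smallest as an approximate $95\%$ confidence interval for the median. To find the chance that this interval contains a number $t$, we need no information about how its endpoints fluctuate. It contains $t$ when between 41 and 59 observations fall below $t$, and this count is binomial.

\citet{JC}, henceforth JC, extend this interval to the quantiles of a response $Y$ among individuals whose covariates $X$ are close to a point $x_0$. They do so by giving each observation a kernel weight. To analyze the result, they expand its endpoints around the target and then appeal to semiparametric theory. This paper goes back to counting. A weighted count determines how often the interval covers any value, true or false. The same count also tells us which distributions to use in order to show that no competitor does better.

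\subsection{Problem statement}
Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent draws from a law $P$ on $\R^d\times\R$. Fix $p,\alpha\in(0,1)$, a bounded kernel $K\ge0$, a point $x_0$ and a bandwidth $h$. Put $L=K((x_0-X)/h)$ and assume $\E_P[L]>0$. Multiplying $L$ by a constant changes neither the target nor the method, so we take $0\le L\le1$. The local distribution function and its $p$-th quantile are
\[
Q_Y(y)=\frac{\E_P[L\,I(Y\le y)]}{\E_P[L]},\qquad \theta_p=\inf\{y:Q_Y(y)\ge p\}.
\]
We write $\theta_p(R)$ for the same quantile under another law $R$. The symbols $\pr_R$ and $\E_R$ refer to an i.i.d.\ sample from $R$.

Any optimality statement must ask competitors to work near $P$ as well as at $P$, since otherwise the constant set $\{\theta_p\}$ would win. Let $H^2(P,R)=\int(\sqrt{dP}-\sqrt{dR})^2$ be the squared Hellinger distance. We call a sequence of laws $(P_n)$ \emph{local} if $H(P_n,P)=O(n^{-1/2})$. The following is the asymptotic form of the three requirements listed in Section~2.2 of JC.

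\begin{defn}\label{def:umau}
Confidence sets $C_n$, possibly randomized, are \emph{asymptotically unbiased} at $P$ if, for every local sequence $(P_n)$ and all real numbers $t_n\ne\theta_p(P_n)$,
\begin{enumerate}[(i)]
\item $\liminf_n\pr_{P_n}(\theta_p(P_n)\in C_n)\ge1-\alpha$,
\item $\limsup_n\pr_{P_n}(t_n\in C_n)\le1-\alpha$.
\end{enumerate}
They are \emph{asymptotically uniformly most accurate unbiased} (UMAU) at $P$ if, for all such $(P_n)$ and $(t_n)$, we also have
\begin{enumerate}[(i),start=3]
\item $\limsup_n\{\pr_{P_n}(t_n\in C_n)-\pr_{P_n}(t_n\in C_n')\}\le0$ for every asymptotically unbiased $(C_n')$.
\end{enumerate}
\end{defn}

With $P_n=P$, the comparison in (iii) is uniform over all false values. With $t_n=\theta_p$, it compares the local powers of the associated tests. For the meaning of ``asymptotically'', JC refer to the testing framework of \citet{CHS}, so we prove a version in that framework too.

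\subsection{Summary of key results}
Theorem~\ref{thm:cover} gives exact asymptotic coverage, and Theorem~\ref{thm:umau} gives the UMAU property. They correspond to Theorems~2.3 and~2.7 of JC. The model used by JC for optimality requires $Q_Y'(\theta_p)>0$. Theorem~\ref{thm:umau} covers that model and also every continuous $Q_Y$. Corollary~\ref{cor:test} is the testing version, in which competitors are constrained only along differentiable sequences inside the model of JC.

The two theorems are proved in full in Appendices~\ref{app:lem}--\ref{app:umau}. From probability theory we use Chebyshev's inequality, Slutsky's theorem, and the fact that pointwise convergence of moment generating functions to that of a normal law implies convergence in distribution \citep{Curtiss}.

Theorem~2.3 of JC is stated for every $Q_Y$ that is differentiable at $\theta_p$. In that generality it is false: it can fail when $Q_Y$ stays flat to the right of $\theta_p$ and then jumps. Theorem~\ref{thm:cover} covers all other cases, and Section~\ref{sec:gap} finds the limiting coverage in this one.

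\subsection{Past/related works}

\paragraph{Intervals for weighted quantiles}
Inverting a normal interval for a weighted distribution function is due to \citet{Woodruff}, and \citet{FF} study test inversion for survey quantiles. JC justify their interval through a representation of the type introduced by \citet{Bahadur}, proved by the method of \citet{Ghosh}. The alternative of turning an event about a quantile into an event about a sum is classical. \citet{Pa} uses it for importance-weighted quantiles and obtains a central limit theorem for continuous distributions without a density. \citet{Pb} gives a process version and shows consistency of the variance estimate used below. These two papers are close to the coverage half of our argument, but they do not address the UMAU property. For the local power of unweighted order-statistic intervals, see \citet{GK}.

\paragraph{Optimal unbiased tests}
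JC take the efficient influence function from \citet{Newey}, verify efficiency through Lemma~25.23 of \citet{vdV}, and conclude with Theorem~2 of \citet{CHS}. Other general two-sided power bounds, also based on Gaussian limits of local experiments, are given by \citet{Ostrovski} and \citet{Lee}. We use none of these results, but we do borrow two older ideas. One is the least favorable family of \citet{Stein}, in the exponentially tilted form of \citet{Efron}. The other is the chord comparison behind the two-sided Neyman--Pearson theory for exponential families \citep[Sections~3.6 and~4.2]{LR}. The saving comes from tilting the given alternative by the interval's own test statistic. The likelihood ratio is then exact, and the comparison can be made at sample size $n$. We need no likelihood expansion, contiguity argument or limit experiment, and we never differentiate the quantile functional to prove Theorem~\ref{thm:umau}.

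\section{Weighted Quantile method}\label{sec:wq}
Section~\ref{subsec:method} treats coverage and Section~\ref{subsec:opt} treats optimality. The proofs are collected in Appendix~\ref{app:proofs}.

\subsection{Method}\label{subsec:method}
Define
\[
g_t(Z)=L\,\{I(Y\le t)-p\},\qquad S(t)=\sum_{i=1}^n g_t(Z_i),\qquad V(t)=\sum_{i=1}^n g_t(Z_i)^2,
\]
and let $\tau^2=\E_P[g_{\theta_p}^2]$, which is positive. Let $\Phi$ be the standard normal distribution function and $z_q=\Phi^{-1}(q)\in[-\infty,\infty]$. Algorithm~\ref{alg:wq} is Algorithm~1 of JC in this notation; their $\hat\sigma_p(\theta_p)/\sqrt n$ equals $\Vn^{1/2}/\sum_iL_i$. We ignore the event $\sum_iL_i=0$, whose probability vanishes along every local sequence.

\begin{algorithm}[ht]
\KwInput{Responses $Y_i$, weights $L_i=K((x_0-X_i)/h)$, levels $p$, $\alpha$ and $\alpha_1\in[0,\alpha]$.}
\textbf{Process:}
\begin{enumerate}
\item Let $\tilde Q_n(y)=\sum_iL_iI(Y_i\le y)/\sum_iL_i$ and $\tilde Q_n^{-1}(q)=\inf\{y\in\R:\tilde Q_n(y)\ge q\}$.
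\item Let $\tilde\theta_p=\tilde Q_n^{-1}(p)$ and $\Vn=V(\tilde\theta_p)$.
\item With $c_1=z_{\alpha_1}$ and $c_2=z_{1-\alpha+\alpha_1}$, let $\hat p_j=p+c_j\Vn^{1/2}/\sum_iL_i$.
\end{enumerate}
\KwOutput{$\Cn=[\tilde Q_n^{-1}(\hat p_1),\tilde Q_n^{-1}(\hat p_2)]$.}
\caption{The Weighted Quantile interval}\label{alg:wq}
\end{algorithm}

Two observations replace the analysis of the endpoints. First, $\tilde Q_n-p=S/\sum_iL_i$ is a nondecreasing, right-continuous step function. Hence, for every real $t$,
\begin{equation}\label{eq:dual}
t\in\Cn\quad\Longleftrightarrow\quad S(t)\ge c_1\Vn^{1/2}\ \text{ and }\ S(t-)<c_2\Vn^{1/2}.
\end{equation}
Second, $g_t^2-g_s^2=(1-2p)L\,(g_t-g_s)$, and $g_t-g_s$ has constant sign. Hence, under any law $R$, including the empirical one,
\begin{equation}\label{eq:var}
|\E_R[g_t^2]-\E_R[g_s^2]|\le|\E_R[g_t]-\E_R[g_s]|.
\end{equation}
So second moments are controlled by first moments, and it does not matter whether $\tilde\theta_p$ is close to $\theta_p$.

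For coverage we assume only that no jump of $Q_Y$ touches the level $p$:
\begin{equation}\label{eq:A}
\inf\{Q_Y(b)-Q_Y(a):\ Q_Y(a)<p<Q_Y(b)\}=0.\tag{A}
\end{equation}
Every pair in \eqref{eq:A} has $a<\theta_p\le b$. Thus \eqref{eq:A} implies $Q_Y(\theta_p-)=Q_Y(\theta_p)=p$, and in particular $\E_P[g_{\theta_p}]=0$.

Given a local sequence $(P_n)$ and real numbers $(t_n)$, set
\[
T_n=\frac{S(t_n)}{\tau\sqrt n}.
\]
We say that $(t_n)$ has \emph{drift} $\delta\in[-\infty,\infty]$ under $(P_n)$ if $\E_{P_n}[T_n]\to\delta$.

\begin{lem}\label{lem:basic}
Assume \eqref{eq:A} and let $(P_n)$ be local.
\begin{enumerate}[(a)]
\item $\Vn/n\to\tau^2$ in $P_n$-probability.
\item If $(t_n)$ has finite drift $\delta$, then $\E_{P_n}[g_{t_n}^2]\to\tau^2$ and $\E_{P_n}[e^{uT_n}]\to e^{u\delta+u^2/2}$ for all $u\in\R$. In particular, $T_n$ converges in distribution to $\mathcal N(\delta,1)$.
\end{enumerate}
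\end{lem}

\begin{thm}\label{thm:cover}
Under \eqref{eq:A}, $\pr_P(\theta_p\in\Cn)\to1-\alpha$ for every $\alpha_1\in[0,\alpha]$.
\end{thm}

\subsection{Optimality}\label{subsec:opt}
In this section $\alpha_1=\alpha/2$, and we assume that
\begin{equation}\label{eq:B}
Q_Y\text{ has a positive derivative at }\theta_p,\quad\text{or}\quad Q_Y\text{ is continuous on }\R.\tag{B}
\end{equation}
Either alternative implies \eqref{eq:A}. With $z=z_{1-\alpha/2}$ and $N\sim\mathcal N(0,1)$, let
\[
\gamma(\delta)=\pr(|N+\delta|\le z),\qquad\gamma(\pm\infty)=0.
\]
This function is largest at $\delta=0$, where it equals $1-\alpha$. It describes how often $\Cn$ covers any given value.

\begin{prop}\label{prop:upper}
Assume \eqref{eq:B} and let $(P_n)$ be local. If $(t_n)$ has drift $\delta\in[-\infty,\infty]$, then $\pr_{P_n}(t_n\in\Cn)\to\gamma(\delta)$. The true values $t_n=\theta_p(P_n)$ have drift $0$.
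\end{prop}

Next we show that no unbiased procedure covers less often. When $(t_n)$ has finite drift $\delta$ under $(P_n)$, define probability measures $R_n^u$, $u\in\R$, by
\begin{equation}\label{eq:tilt}
dR_n^u\ \propto\ \exp\Big\{\frac{(u-\delta)\,g_{t_n}}{\tau\sqrt n}\Big\}\,dP_n .
\end{equation}
This family passes through $P_n$ at $u=\delta$.

\begin{prop}\label{prop:lower}
Assume \eqref{eq:A}, let $(P_n)$ be local, and let $(t_n)$ have finite drift $\delta$. For each $u$, the sequence $(R_n^u)$ is local and $(t_n)$ has drift $u$ under it. Let $\phi_n$ be statistics with values in $[0,1]$, and put $\beta_n(u)=\E_{R_n^u}[\phi_n]$. If
\[
\liminf_n\beta_n(0)\ge1-\alpha\qquad\text{and}\qquad\limsup_n\{\beta_n(u)-\beta_n(0)\}\le0\ \text{ for all }u\ne0,
\]
then $\liminf_n\E_{P_n}[\phi_n]\ge\gamma(\delta)$.
\end{prop}

The two propositions match, and together they give the main result.

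\begin{thm}\label{thm:umau}
Under \eqref{eq:B}, the interval $\Cn$ with $\alpha_1=\alpha/2$ is asymptotically UMAU at $P$.
\end{thm}

We now state the testing version. Let $\mathcal P$ be the set of laws whose local distribution function has a positive derivative at its own $p$-th quantile.\footnote{JC describe this class through the expected pinball loss, whose finiteness amounts to $\E[L|Y|]<\infty$. All our perturbations preserve that property, so it may be added to the definition of $\mathcal P$.} A sequence $(P_n)$ has \emph{score} $k\in L^2(P)$ if
\[
\int\Big\{\sqrt n\big(\sqrt{dP_n}-\sqrt{dP}\big)-\tfrac12k\sqrt{dP}\Big\}^2\to0.
\]
Consider only sequences in $\mathcal P$ that have a score. Call one a \emph{null} if $\theta_p(P_n)=\theta_p$, and an \emph{alternative} if $\sqrt n(\theta_p(P_n)-\theta_p)$ has a nonzero limit. Tests $\psi_n$ are \emph{asymptotically unbiased of level $\alpha$} if, for every null $(P_n^0)$ and every alternative $(P_n)$,
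\[
\limsup_n\E_{P_n^0}[\psi_n]\le\min\Big\{\alpha,\ \liminf_n\E_{P_n}[\psi_n]\Big\}.
\]
This includes all tests with limiting size at most $\alpha$ and limiting power at least $\alpha$.

\begin{cor}\label{cor:test}
Let $P\in\mathcal P$ and $\sigma_*=\tau/(\E_P[L]\,Q_Y'(\theta_p))$. Along any sequence with a score, $\sqrt n(\theta_p(P_n)-\theta_p)$ has a finite limit $\eta$, and
\[
\pr_{P_n}(\theta_p\notin\Cn)\to1-\gamma(\eta/\sigma_*).
\]
So the test $I(\theta_p\notin\Cn)$ is asymptotically unbiased of level $\alpha$. Every other such test satisfies $\limsup_n\E_{P_n}[\psi_n]\le1-\gamma(\eta/\sigma_*)$ along every alternative.
\end{cor}

The constant $\sigma_*^2$ is the efficiency bound in Proposition~2.4 of JC.

\section{Distributions with a gap}\label{sec:gap}
Suppose that $Q_Y$ is continuous at $\theta_p$, as it is under the hypothesis of Theorem~2.3 of JC. Let $\theta^+=\inf\{y:Q_Y(y)>p\}$. Condition \eqref{eq:A} is then equivalent to $Q_Y(\theta^+)=p$. It therefore fails only if $Q_Y$ is flat on a nonempty interval $[\theta_p,\theta^+)$ and jumps at $\theta^+$. The next result includes that case.

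\begin{prop}\label{prop:gap}
Let $Q_Y$ be continuous at $\theta_p$, and let $\rho=\E_P[g_{\theta^+}^2]^{1/2}/\tau$. Put $G(x)=\Phi(x)$ for $x\ge0$ and $G(x)=\Phi(\rho x)$ for $x<0$. Then, for every $\alpha_1\in[0,\alpha]$,
\[
\pr_P(\theta_p\in\Cn)\to G(c_2)-G(c_1).
\]
Moreover, $\rho=1$ if and only if $p=1/2$ or \eqref{eq:A} holds.
\end{prop}

For example, take $X\equiv x_0$, $L\equiv1$ and $p=0.8$. Let $Q_Y(y)=0.8(1-y^2)$ on $[-1,0]$, and place the remaining mass $0.2$ at $y=1$. Then $\theta_p=0$, and $Q_Y$ is differentiable there with derivative $0$. We have $\tau^2=0.16$ and $\E_P[g_1^2]=0.04$, so $\rho=1/2$. The equal-tailed $90\%$ interval has limiting coverage
\[
0.95-\Phi(z_{0.05}/2)\approx0.745.
\]
The proof of Theorem~2.3 in JC does not reach this example because it takes consistency of $\tilde\theta_p$ from their Proposition~2.5, which assumes a positive derivative. Medians are unaffected, and so is their optimality theorem on $\mathcal P$.

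\section{Discussion}
The Weighted Quantile interval depends on the responses only through their order. This is why its accuracy can be measured by the drift, with no reference to a density. For continuous $Q_Y$, Theorem~\ref{thm:umau} holds even when $\tilde\theta_p$ converges more slowly than $n^{-1/2}$ or is inconsistent, so that there is no efficient estimator on which to base the argument.

We have not reproved the Bahadur representation or the efficiency of the point estimate $\tilde\theta_p$, since the two theorems do not depend on them. We also leave aside the Quantile Rejection method of JC, whose finite-sample validity has a separate short proof.

\appendix
\section{Deferred proofs}\label{app:proofs}
For $0\le f\le1$, the triangle inequality in $L^2$ gives
\begin{equation}\label{eq:hell}
\big|\E_{P_n}[f]^{1/2}-\E_P[f]^{1/2}\big|\le H(P_n,P).
\end{equation}
Along a local sequence, therefore, $\E_{P_n}[f]-\E_P[f]=O(n^{-1/2})$ uniformly over $|f|\le1$. By Chebyshev's inequality, sample averages of a bounded $f$ then converge to $\E_P[f]$ in $P_n$-probability.

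All the arguments below apply equally along subsequences. So do properties (i) and (ii), because a local subsequence can be completed by setting $P_n=P$ at the missing indices.

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:lem}
(a) Take $a,b$ with $Q_Y(a)<p<Q_Y(b)$. With probability tending to one, $S(a)<0<S(b)$. On that event both $\tilde\theta_p$ and $\theta_p$ lie in $(a,b]$, and \eqref{eq:var} for the empirical law gives
\[
\frac{|\Vn-V(\theta_p)|}{n}\le\frac{S(b)-S(a)}{n}.
\]
The right side converges in probability to $\E_P[L]\{Q_Y(b)-Q_Y(a)\}$, which \eqref{eq:A} makes as small as we like. Since $V(\theta_p)/n\to\tau^2$ in probability, (a) follows.

(b) Both $\E_{P_n}[g_{t_n}]$ and $\E_{P_n}[g_{\theta_p}]$ tend to $0$. By \eqref{eq:var}, $\E_{P_n}[g_{t_n}^2]=\E_{P_n}[g_{\theta_p}^2]+o(1)\to\tau^2$. As $|g_{t_n}|\le1$, Taylor's formula yields
\[
\E_{P_n}[e^{uT_n}]=\Big(1+\frac{u\delta+u^2/2+o(1)}{n}\Big)^n\to e^{u\delta+u^2/2}.\tag*{$\square$}
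\]

\subsection{Proof of Theorem~\ref{thm:cover}}
Under $P$, the values $t_n=\theta_p$ have drift $0$, and $S(\theta_p-)=S(\theta_p)$ almost surely. By Lemma~\ref{lem:basic} and Slutsky's theorem, $S(\theta_p)/\Vn^{1/2}$ is asymptotically standard normal. By \eqref{eq:dual}, the coverage tends to $\Phi(c_2)-\Phi(c_1)=1-\alpha$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:upper}}
Let $T_n^-=S(t_n-)/(\tau\sqrt n)$. We first check that ties are harmless, in the sense that $\E_{P_n}[T_n^-]\to\delta$. We have
\[
\E_{P_n}[T_n-T_n^-]=\sqrt n\,\E_{P_n}[L\,I(Y=t_n)]/\tau .
\]
By \eqref{eq:hell}, this tends to $0$ whenever the jump of $Q_Y$ at $t_n$ is $o(n^{-1/2})$. That settles the continuous case. If $Q_Y'(\theta_p)>0$, pass to a subsequence on which $\sqrt n(t_n-\theta_p)\to s\in[-\infty,\infty]$. By differentiability and monotonicity, $\sqrt n(Q_Y(t_n)-p)$ and $\sqrt n(Q_Y(t_n-)-p)$ both tend to $sQ_Y'(\theta_p)$. For finite $s$, the jump is thus $o(n^{-1/2})$. For infinite $s$, the means of $T_n$ and $T_n^-$ both tend to $s$ under $P$, and passing to $P_n$ changes them by $O(1)$. This completes the check.

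If $\delta$ is finite, the nonnegative variable $T_n-T_n^-$ has mean tending to $0$. Then \eqref{eq:dual}, Lemma~\ref{lem:basic} and Slutsky's theorem give the limit $\gamma(\delta)$. If $\delta$ is infinite, $T_n$ and $T_n^-$ both tend to $\delta$ in probability, since their variances are at most $\tau^{-2}$. Then \eqref{eq:dual} and Lemma~\ref{lem:basic}(a) give the limit $0$.

Finally, for $t_n=\theta_p(P_n)$ we have $\E_{P_n}[T_n^-]\le0\le\E_{P_n}[T_n]$. By the first paragraph, every subsequential drift is $0$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:lower}}
Since $\E_{P_n}[g_{t_n}]=O(n^{-1/2})$, for fixed $u$ we have, uniformly on the sample space,
\begin{equation}\label{eq:dens}
\frac{dR_n^u}{dP_n}=1+\frac{(u-\delta)\,g_{t_n}}{\tau\sqrt n}+O(n^{-1}).
\end{equation}
So $(R_n^u)$ is local. By Lemma~\ref{lem:basic}(b), the drift under it is $\delta+(u-\delta)=u$.

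Write $\E_0$ for expectation under $R_n^0$. The likelihood ratio of a sample from $R_n^u$ to a sample from $R_n^0$ is exactly $e^{uT_n}/\E_0[e^{uT_n}]$. Lemma~\ref{lem:basic}(b) therefore gives
\begin{equation}\label{eq:lr}
\E_0[\phi_ne^{uT_n}]=e^{u^2/2}\beta_n(u)+o(1).
\end{equation}

\emph{The tangent.} From $x\le e^x-1$ and the second hypothesis on $\beta_n$,
\[
u\,\E_0[\phi_nT_n]\le e^{u^2/2}\beta_n(u)-\beta_n(0)+o(1)\le e^{u^2/2}-1+o(1).
\]
Divide by $|u|$, let $n\to\infty$, and then let $u\to0$ from either side. We obtain $\E_0[\phi_nT_n]\to0$.

\emph{The chord.} Let $\lambda+\mu w$ be the line that agrees with $e^{\delta w}$ at $w=\pm z$. Then $\lambda=\cosh(\delta z)>0$. By convexity,
\[
f(w):=(\lambda+\mu w-e^{\delta w})_+=(\lambda+\mu w-e^{\delta w})\,I(|w|\le z).
\]
This function is bounded and continuous, so
\[
\E_0[f(T_n)]\to\E[f(N)]=\lambda(1-\alpha)-e^{\delta^2/2}\gamma(\delta).
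\]
Since $0\le\phi_n\le1$, we have the pointwise inequality
\[
\phi_ne^{\delta T_n}\ge\lambda\phi_n+\mu\,\phi_nT_n-f(T_n).
\]
Taking expectations and using \eqref{eq:lr},
\[
e^{\delta^2/2}\liminf_n\beta_n(\delta)\ge\lambda(1-\alpha)-\E[f(N)]=e^{\delta^2/2}\gamma(\delta).
\]
As $R_n^\delta=P_n$, this is the claim. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:umau}}\label{app:umau}
A value with drift $0$ can be made exactly true by a negligible change of law. We record this as a lemma. Its second assertion is needed only for Corollary~\ref{cor:test}.

\begin{lem}\label{lem:exact}
Assume \eqref{eq:A}, and let $(t_n)$ have drift $0$ under a local sequence $(R_n)$. For large $n$ there are laws $R_n'$ with $\theta_p(R_n')=t_n$ and $H(R_n,R_n')=o(n^{-1/2})$. If $R_n(L>0,Y=t_n)=o(n^{-1})$, we can take $R_n'\in\mathcal P$.
\end{lem}

\begin{proof}
Under $R_n$, the variable $g_{t_n}$ has mean $m_n=o(n^{-1/2})$ and variance $v_n\to\tau^2$. Multiply $R_n$ by the density $1-m_n(g_{t_n}-m_n)/v_n=1+o(n^{-1/2})$, which makes the mean exactly $0$. Then mix in $P_X\times\mathrm{Unif}[t_n-p,t_n+1-p]$ with weight $n^{-2}$. Each step costs $o(n^{-1/2})$ in Hellinger distance. The resulting local distribution function equals $p$ at $t_n$ and is strictly smaller to the left.

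For the second assertion, choose $\epsilon_n>0$ so that $\{L>0,|Y-t_n|<\epsilon_n\}$ has probability $o(n^{-1})$, and begin by conditioning $R_n$ on its complement. This costs $o(n^{-1/2})$ and keeps the drift $0$. The final local distribution function is then linear near $t_n$, with positive slope.
\end{proof}

Replacing $R_n$ by $R_n'$ changes the expectation of any $[0,1]$-valued statistic by $o(1)$. Indeed, the total variation distance between the two samples is at most $H(R_n^{\otimes n},R_n'^{\otimes n})\le\sqrt n\,H(R_n,R_n')$.

We now prove the theorem. By passing to subsequences, we may assume that $(t_n)$ has a drift $\delta\in[-\infty,\infty]$. Proposition~\ref{prop:upper} gives (i), and it gives (ii) because $\gamma\le1-\alpha$. It also gives (iii) when $\delta$ is infinite.

Let $\delta$ be finite, let $(C_n')$ be asymptotically unbiased, and let $\phi_n$ be the conditional probability that $t_n\in C_n'$ given the data. Lemma~\ref{lem:exact}, applied to $(R_n^0)$, and property (i) of $(C_n')$ give $\liminf_n\beta_n(0)\ge1-\alpha$. For $u\ne0$, we have $t_n\ne\theta_p(R_n^u)$ for all large $n$, since true values have drift $0$. Property (ii) then gives $\limsup_n\beta_n(u)\le1-\alpha$. By Propositions~\ref{prop:lower} and~\ref{prop:upper},
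\[
\liminf_n\pr_{P_n}(t_n\in C_n')\ge\gamma(\delta)=\lim_n\pr_{P_n}(t_n\in\Cn).\tag*{$\square$}
\]

\subsection{Proof of Corollary~\ref{cor:test}}
A sequence with score $k$ is local, and by Cauchy--Schwarz $\sqrt n(dP_n-dP)\to k\,dP$ in $L^1$. Hence the values $\theta_p+s/\sqrt n$ have drift $s/\sigma_*+\delta$, where $\delta=\E_P[kg_{\theta_p}]/\tau$. For large $n$, such a value is at least $\theta_p(P_n)$ if its drift is positive, and is below $\theta_p(P_n)$ if its drift is negative. Thus $\eta=-\sigma_*\delta$. Since $\gamma$ is even, Proposition~\ref{prop:upper} with $t_n=\theta_p$ gives the limiting rejection probability.

Now fix an alternative, and form the laws \eqref{eq:tilt} with $t_n=\theta_p$. By \eqref{eq:dens}, $(R_n^u)$ has score $k+(u-\delta)g_{\theta_p}/\tau$, so its value of $\eta$ is $-\sigma_*u$. We move it into $\mathcal P$ by Lemma~\ref{lem:exact}. This changes neither its score nor the limiting behavior of any test.
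\begin{itemize}
\item For $u=0$, apply the lemma at $\theta_p$. The event $\{L>0,Y=\theta_p\}$ is $P$-null, so it has probability $o(n^{-1})$ along any sequence with a score. We obtain a null.
\item For $u\ne0$, apply the lemma at points just to the right of $\theta_p(R_n^u)$ that are not atoms of $Y$ under $R_n^u$. By Proposition~\ref{prop:upper} and right-continuity, these points can be chosen to have drift $0$. We obtain an alternative.
\end{itemize}
Consequently $\phi_n=1-\psi_n$ satisfies both hypotheses of Proposition~\ref{prop:lower}, which gives the bound. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:gap}}
Take $a<\theta_p$ and $b>\theta^+$. With probability tending to one, $S(a)<0<S(b)$. Almost surely, $S$ is continuous at $\theta_p$ and constant on $[\theta_p,\theta^+)$. So $\tilde\theta_p\in(a,\theta_p]$ when $S(\theta_p)\ge0$, and $\tilde\theta_p\in[\theta^+,b]$ when $S(\theta_p)<0$. Apply \eqref{eq:var} as in Lemma~\ref{lem:basic}(a), and let $a\uparrow\theta_p$ and $b\downarrow\theta^+$. This gives
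\[
\Vn/n=\tau^2I(S(\theta_p)\ge0)+\rho^2\tau^2I(S(\theta_p)<0)+o_p(1).
\]
By the central limit theorem, $S(\theta_p)/\Vn^{1/2}$ converges in distribution to $N\,I(N\ge0)+\rho^{-1}N\,I(N<0)$. This variable has distribution function $G$, and \eqref{eq:dual} gives the limiting coverage. The last assertion follows from $(\rho^2-1)\tau^2=(1-2p)\,\E_P[L^2I(Y=\theta^+)]$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem[Bahadur(1966)]{Bahadur}
Bahadur, R.~R. (1966). A note on quantiles in large samples. \emph{Ann. Math. Statist.}, 37:577--580.

\bibitem[Choi et~al.(1996)]{CHS}
Choi, S., Hall, W.~J., and Schick, A. (1996). Asymptotically uniformly most powerful tests in parametric and semiparametric models. \emph{Ann. Statist.}, 24:841--861.

\bibitem[Curtiss(1942)]{Curtiss}
Curtiss, J.~H. (1942). A note on the theory of moment generating functions. \emph{Ann. Math. Statist.}, 13:430--433.

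\bibitem[Efron(1981)]{Efron}
Efron, B. (1981). Nonparametric standard errors and confidence intervals. \emph{Canad. J. Statist.}, 9:139--158.

\bibitem[Francisco and Fuller(1991)]{FF}
Francisco, C.~A. and Fuller, W.~A. (1991). Quantile estimation with a complex survey design. \emph{Ann. Statist.}, 19:454--469.

\bibitem[Ghosh(1971)]{Ghosh}
Ghosh, J.~K. (1971). A new proof of the Bahadur representation of quantiles and an application. \emph{Ann. Math. Statist.}, 42:1957--1961.

\bibitem[Goldman and Kaplan(2016)]{GK}
Goldman, M. and Kaplan, D.~M. (2016). Fractional order statistic approximation for nonparametric conditional quantile inference. arXiv:1609.09035.

\bibitem[Jang and Cand\`es(2023)]{JC}
Jang, J. and Cand\`es, E. (2023). Tight distribution-free confidence intervals for local quantile regression. arXiv:2307.08594.

\bibitem[Lee(2024)]{Lee}
Lee, A. (2024). Locally regular and efficient tests in non-regular semiparametric models. arXiv:2403.05999.

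\bibitem[Lehmann and Romano(2005)]{LR}
Lehmann, E.~L. and Romano, J.~P. (2005). \emph{Testing Statistical Hypotheses}. Springer, third edition.

\bibitem[Newey(1990)]{Newey}
Newey, W.~K. (1990). Semiparametric efficiency bounds. \emph{J. Appl. Econometrics}, 5:99--135.

\bibitem[Ostrovski(2013)]{Ostrovski}
Ostrovski, V. (2013). Semiparametric testing of statistical functionals revisited. arXiv:1311.1893.

\bibitem[Pournaderi(2026a)]{Pa}
Pournaderi, M. (2026a). Sharp training-conditional coverage for conformal prediction under covariate shift. arXiv:2609.33456.

\bibitem[Pournaderi(2026b)]{Pb}
Pournaderi, M. (2026b). Weighted conformal prediction under covariate shift: process limits, estimated weights and efficiency. arXiv:2611.20052.

\bibitem[Stein(1956)]{Stein}
Stein, C. (1956). Efficient nonparametric testing and estimation. In \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}, volume~1, pages 187--195.

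\bibitem[van~der Vaart(1998)]{vdV}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Woodruff(1952)]{Woodruff}
Woodruff, R.~S. (1952). Confidence intervals for medians and other position measures. \emph{J. Amer. Statist. Assoc.}, 47:635--646.

\end{thebibliography}
\end{document}
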